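\documentclass[a4paper,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Exp}[1]{\mathbb{E}_{(x,y)\sim\mu}\left[#1\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\subset}{\subseteq}
\renewcommand{\supset}{\supseteq}

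\title{Short Proofs of Existence and Regularity \\ for Adversarial Training in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bungert, Garc\'ia Trillos and Murray proved that adversarial training for non-parametric binary classification has a Borel solution if the feature space carries a suitable doubling measure, and that in Euclidean space some solution has $C^{1,1/3}$ boundary. We give short, self-contained proofs of both theorems in a stronger form. A solution exists on every metric space, namely the upper limit of any rapidly minimizing sequence of sets. In Euclidean space some solution has $C^{1,1}$ boundary, which answers a question of those authors and cannot be improved to $C^2$. It is built from one convex envelope and one affine correction. We need no reference measure, weak-* compactness, regularized distance, or Sard theorem.
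\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In this paper we revisit the existence and the regularity of optimal robust classifiers. In \emph{adversarial training} \cite{Madry} with two labels, a learner selects the set $A$ of features that receive the label $1$, and an adversary may move each data point by less than $\eps$ before it is classified. If all Borel sets are admissible, the learner faces the problem
\begin{equation}\label{eq:problem}
\inf_{A\in\B(\X)}R(A),\qquad R(A):=\Exp{\sup_{\tilde x\in B_\eps(x)}|1_A(\tilde x)-y|}.
\end{equation}

Bungert, Garc\'ia Trillos and Murray \cite{BGM} observed that $R$ is the usual risk plus a nonlocal perimeter, and they developed from this a theory of existence, extremal solutions and regularity. Later geometric work, such as \cite{BLS,MMS}, builds on that theory. Its two principal theorems have long proofs. For existence \cite[Theorem 3.18]{BGM} one assumes a locally doubling reference measure $\nu$, relaxes the problem to $L^\infty(\X;\nu)$, and returns to sets through a coarea formula and carefully chosen representatives. For regularity \cite[Theorem 3.25]{BGM} one applies Sard's theorem to a quotient of regularized distance functions and estimates the normals by extending the four ball lemma of \cite{LP}.

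Our aim is to replace these arguments by elementary ones. The existence proof below takes a few lines and the regularity proof about a page. Neither uses any result of \cite{BGM} without proving it.

\subsection{Setup}

Let $\X$ be a metric space with Borel $\sigma$-algebra $\B(\X)$, let $\mu$ be a Borel probability measure on $\X\times\{0,1\}$, and fix $\eps>0$. We put $\mu_i(A):=\mu(A\times\{i\})$, which is the measure $w_i\varrho_i$ of \cite{BGM}. As in that paper, the balls $B_\eps(x)$ are open. The dilation
\[
A^\eps:=\bigcup_{x\in A}B_\eps(x)=\{x\in\X : B_\eps(x)\cap A\neq\emptyset\}
\]
of any set is therefore open, and
\begin{equation}\label{eq:risk}
R(A)=\mu_0(A^\eps)+\mu_1\big((A^c)^\eps\big).
\end{equation}
We write $m\in[0,1]$ for the infimum in \eqref{eq:problem}. A \emph{solution} is a Borel set $A$ with $R(A)=m$.

\subsection{Main Results and Discussion}

The first result is the existence theorem of \cite{BGM} with its hypotheses removed.

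\begin{theorem*}[Existence]
Problem \eqref{eq:problem} has a solution for every $\X$, $\mu$ and $\eps$. If $\X$ is separable, there are a smallest and a largest solution with respect to inclusion.
\end{theorem*}

The second result raises the exponent in their regularity theorem from $1/3$ to $1$. Whether this is possible was left open in \cite[Section 3.6]{BGM}.

\begin{theorem*}[Regularity]
If $\X=\R^d$ with the Euclidean metric, then \eqref{eq:problem} has an open solution with $C^{1,1}$ boundary. For $d\geq2$ there are data for which no solution has $C^2$ boundary.
\end{theorem*}

\begin{remark}[Relation to previous results on existence]
For closed balls in $\R^d$, Awasthi, Frank and Mohri \cite{AFM} obtain a solution as the upper limit of a subsequence of a minimizing sequence. They use Fatou's lemma, as we do, together with a compactness theorem for sets. Other approaches rest on duality \cite{FNW,GJK}. In particular, \cite{GJK} gives Borel solutions for closed balls when bounded sets are precompact, and hence solutions of \eqref{eq:problem} for all but countably many $\eps$.

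We avoid both compactness and duality by using submodularity of $R$, which in \cite{BGM} is exploited to compare solutions once they exist. The device of minimizing a submodular set function by an upper limit of almost minimizers with summable errors is not ours. It goes back to Huber and Strassen \cite[Section 3]{HS}, whose theory of capacities was linked to adversarial risk by Pydi and Jog \cite{PJ}. The point here is that this device alone settles \eqref{eq:problem}.
\end{remark}

\begin{remark}[Relation to previous results on regularity]
As in \cite{BGM}, we look for a regular set between the opening and the closing of a solution. This amounts to separating two disjoint unions of $\eps$-balls by a hypersurface. That a $C^{1,1}$ hypersurface can do so is a form of Ilmanen's interposition lemma \cite{Ilmanen}, which is known on Riemannian manifolds; see \cite{Bernard,Cardaliaguet,FZ}, and \cite{HW} for a simple proof of a weaker version. We are not aware of an earlier application of it to \eqref{eq:problem}. Since it contains the whole difficulty, we prove the case we need.

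The closest proof is that of Fathi and Zavidovique \cite[Theorems 3.1, 4.3 and 4.4]{FZ}, and we follow their plan: insert a $C^{1,1}$ function by means of a convex envelope, then perturb it to make a level set regular. Both steps become shorter. For the first, they localize with a partition of unity and use the regularity theorem for convex envelopes \cite{KK}, proved through Carath\'eodory's theorem. With squared distances one global envelope suffices, and its second differences are bounded by a translation argument. (That envelopes inherit such bounds is well known; see, e.g., \cite{ALM}.) For the second, Sard's theorem fails for $C^{1,1}$ functions when $d\geq3$, so they approximate by smooth functions in the Whitney topology and glue. We instead subtract one affine function times a fixed cutoff. This elementary variant of parametric transversality needs no smoothing and no smallness.
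\end{remark}

\subsection{Outline}

Section~\ref{sec:reform} contains reformulations of the risk. In Section~\ref{sec:analysis} we prove the two theorems, and in Section~\ref{sec:other} we apply the proofs to other adversaries. Section~\ref{sec:conclusions} concludes. The textbook facts from calculus that we use are recalled, with proofs, in the appendix.

\section{Reformulations of the Risk}\label{sec:reform}

\subsection{Perimeter and Convex Relaxation}

The reformulations in this subsection are due to \cite{BGM}. They are not used later, and we include them so that all the main statements of that paper are covered. For a Borel function $u:\X\to[0,1]$ and a Borel set $A$ let
\[
\eps\TV_\eps(u):=\int\Big(\sup_{B_\eps(x)}u-u(x)\Big)\de\mu_0(x)+\int\Big(u(x)-\inf_{B_\eps(x)}u\Big)\de\mu_1(x),
\qquad \Per_\eps(A):=\TV_\eps(1_A).
\]

\begin{proposition}
The functional $J(u):=\Exp{|u(x)-y|}+\eps\TV_\eps(u)$ is convex, and
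\[
R(A)=J(1_A)=\Exp{|1_A(x)-y|}+\eps\Per_\eps(A),\qquad J(u)=\int_0^1R(\{u>t\})\de t.
\]
Hence $\inf J=m$, and $u$ minimizes $J$ if and only if $\{u>t\}$ is a solution for almost every $t\in(0,1)$.
\end{proposition}

\begin{proof}
After cancellation, $J(u)=\int\sup_{B_\eps(\cdot)}u\de\mu_0+\int\sup_{B_\eps(\cdot)}(1-u)\de\mu_1$. This gives convexity and the first identity. By the layer cake formula,
\[
J(u)=\int_0^1\mu_0\big(\{u>t\}^\eps\big)+\mu_1\big(\{u<t\}^\eps\big)\de t.
\]
The last term is monotone in $t$ and equals $\mu_1(\{u\leq t\}^\eps)$ wherever it is continuous. Now use \eqref{eq:risk}.
\end{proof}

\subsection{Robustly Classified Points}

For $A\in\B(\X)$ consider the closed sets
\[
P_A:=\{p : B_\eps(p)\subset A\}=\big((A^c)^\eps\big)^c,\qquad
Q_A:=\{q : B_\eps(q)\subset A^c\}=(A^\eps)^c .
\]
They satisfy $P_A^\eps\subset A\subset(Q_A^\eps)^c$, and the two outer sets are the opening and the closing of $A$. The next observation appears, for solutions, in \cite[Section 3.6]{BGM}.

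\begin{lemma}\label{lem:compare}
If $A,E\in\B(\X)$ and $P_A^\eps\subset E\subset(Q_A^\eps)^c$, then $R(E)\leq R(A)$.
\end{lemma}

\begin{proof}
The hypothesis says that $P_A\subset P_E$ and $Q_A\subset Q_E$. By \eqref{eq:risk} we have $R(A)=1-\mu_0(Q_A)-\mu_1(P_A)$, and likewise for $E$.
\end{proof}

\section{Analysis of the Minimization Problem}\label{sec:analysis}

\subsection{Properties of the Risk}

Existence rests on two properties of $R$.

\begin{lemma}\label{lem:risk}
For Borel sets the following hold:
\begin{enumerate}
\item $R(A\cup E)+R(A\cap E)\leq R(A)+R(E)$.
\item If $1_{A_n}\to1_A$ pointwise, then $R(A)\leq\liminf_n R(A_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat the first term in \eqref{eq:risk}, since the second is handled by passing to complements. For (1), note that $(A\cup E)^\eps=A^\eps\cup E^\eps$ and $(A\cap E)^\eps\subset A^\eps\cap E^\eps$. For (2), a ball that contains a point of $A$ meets $A_n$ for all large $n$. Thus $1_{A^\eps}\leq\liminf_n1_{A_n^\eps}$, and Fatou's lemma applies.
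\end{proof}

\subsection{Existence of Solutions}

\begin{theorem}[Existence of minimizers]\label{thm:existence}
Choose Borel sets $A_k$ with $R(A_k)\leq m+2^{-k}$. Then $A:=\bigcap_{n\geq1}\bigcup_{k\geq n}A_k$ is a solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Every intersection of two Borel sets has risk at least $m$. So Lemma~\ref{lem:risk}(1) shows that $R-m$ is subadditive under finite unions. By Lemma~\ref{lem:risk}(2) this extends to countable unions:
\begin{equation}\label{eq:subadd}
R\Big(\bigcup_kE_k\Big)-m\leq\sum_k\big(R(E_k)-m\big)\qquad\text{for all }E_1,E_2,\ldots\in\B(\X).
\end{equation}
Hence $U_n:=\bigcup_{k\geq n}A_k$ satisfies $R(U_n)\leq m+2^{1-n}$. The sets $U_n$ decrease to $A$, so Lemma~\ref{lem:risk}(2) gives $R(A)\leq m$.
\end{proof}

\subsection{Extremal Solutions}

\begin{proposition}\label{prop:extremal}
Let $\X$ be separable. There are solutions $A_{\min}$ and $A_{\max}$ such that $A_{\min}\subset A\subset A_{\max}$ for every solution $A$. Both $A_{\min}$ and $A_{\max}^c$ are unions of open $\eps$-balls.
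\end{proposition}

\begin{proof}
Let $M$ be the union of all solutions. By separability there are countably many solutions whose union $A$ is dense in $M$, and $A$ is a solution by \eqref{eq:subadd}. The set $(Q_A^\eps)^c$ is closed and contains $A$, so it contains $M$. It is a solution by Lemma~\ref{lem:compare}, so it equals $M$. Put $A_{\max}:=M$. Exchanging the labels and taking complements gives $A_{\min}$.
\end{proof}

\begin{remark}[Equivalence classes]
In \cite{BGM} extremal solutions are constructed up to null sets of a reference measure $\nu$, for the relaxed risk $\inf\{R(E):\nu(A\triangle E)=0\}$. This version follows as well. If the relaxed risk of $A$ equals $m$, the sets $A_k$ in Theorem~\ref{thm:existence} can be chosen $\nu$-equivalent to $A$, and then so is their upper limit. Hence $A_{\min}\subset A\subset A_{\max}$ up to $\nu$-null sets.
\end{remark}

\subsection{Regularity}

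In this subsection $\X=\R^d$ with the Euclidean metric. We prove the following statement, in which the boundary is allowed to be empty (see Definition~\ref{def:C11}).

\begin{theorem}\label{thm:regular}
For every Borel set $A$ there is an open set $E$ with $C^{1,1}$ boundary such that $P_A^\eps\subset E\subset(Q_A^\eps)^c$. In particular, \eqref{eq:problem} has an open solution with $C^{1,1}$ boundary.
\end{theorem}

We need two preparatory lemmas. The first provides a function with the correct sign on the balls that have to be separated.

\begin{lemma}\label{lem:insert}
Let $P,Q\subset\R^d$ be nonempty, with $|p-q|\geq2\eps$ for all $p\in P$ and $q\in Q$. Then there is $f\in C^{1,1}_{\mathrm{loc}}(\R^d)$ such that
\begin{equation}\label{eq:sandwich}
\eps^2-|x-p|^2\leq f(x)\leq|x-q|^2-\eps^2\qquad\text{for all }x\in\R^d,\ p\in P,\ q\in Q.
\end{equation}
\end{lemma}

\begin{proof}
Put $h_q(x):=|x|^2+|x-q|^2-\eps^2$, and let $F$ be the supremum of all convex functions that lie below $h_q$ for every $q\in Q$. For $p\in P$, the affine function $x\mapsto|x|^2-|x-p|^2+\eps^2$ is one of them, because
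\[
|x-p|^2+|x-q|^2\geq\tfrac12|p-q|^2\geq2\eps^2.
\]
So $F$ is finite and convex, and $f(x):=F(x)-|x|^2$ is locally Lipschitz and satisfies \eqref{eq:sandwich}.

Fix $z\in\R^d$. For every $q\in Q$ we have
\[
\frac{F(x+z)+F(x-z)}{2}-2|z|^2\leq\frac{h_q(x+z)+h_q(x-z)}{2}-2|z|^2=h_q(x).
\]
The left side is convex in $x$, so it is at most $F(x)$ by the definition of $F$. Together with the convexity of $F$ this gives $0\leq F(x+z)+F(x-z)-2F(x)\leq4|z|^2$, that is,
\[
|f(x+z)+f(x-z)-2f(x)|\leq2|z|^2.
\]
Hence $f$ has a Lipschitz gradient, by Lemma~\ref{lem:facts}(1).
\end{proof}

Call a zero of a $C^1$ function \emph{degenerate} if the gradient vanishes there. The second lemma removes such zeros.

\begin{lemma}\label{lem:affine}
Let $G\subset\R^d$ be open and $g\in C^{1,1}_{\mathrm{loc}}(G)$. Then there is an affine function $\ell$ such that $g-\ell$ has no degenerate zero in $G$.
\end{lemma}

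\begin{proof}
Write $\ell(x)=a\cdot x+b$. A point $x\in G$ is a degenerate zero of $g-\ell$ exactly when
\[
(a,b)=\big(\nabla g(x),\,g(x)-x\cdot\nabla g(x)\big).
\]
The right side is a locally Lipschitz map from $G\subset\R^d$ to $\R^{d+1}$, so its image is a null set. Take $(a,b)$ outside this image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Write $P=P_A$ and $Q=Q_A$. If $P=\emptyset$ take $E=\emptyset$, and if $Q=\emptyset$ take $E=\R^d$. Otherwise, for $p\in P$ and $q\in Q$ the balls $B_\eps(p)\subset A$ and $B_\eps(q)\subset A^c$ are disjoint, so $|p-q|\geq2\eps$. Let $f$ be given by Lemma~\ref{lem:insert}. Consider the open set
\[
G:=\{x\in\R^d : \dist(x,P\cup Q)>\eps\},
\]
and choose $\chi\in C^\infty(\R^d)$ that is positive on $G$ and zero elsewhere. Let $\ell$ be given by Lemma~\ref{lem:affine} for $g=f/\chi$ on $G$, and define
\[
u:=f-\chi\ell\in C^{1,1}_{\mathrm{loc}}(\R^d),\qquad E:=\{u>0\}.
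\]
Outside $G$ the function $\chi$ attains its minimum $0$, so there $u=f$ and $\nabla u=\nabla f$. By \eqref{eq:sandwich}, $u$ is therefore positive on $P^\eps$ and negative on $Q^\eps$. This gives the required inclusions.

It remains to show that $\nabla u(x)\neq0$ whenever $u(x)=0$, since the implicit function theorem then shows that $E$ has $C^{1,1}$ boundary.

\textbf{Case 1: $x\in G$.} On $G$ we have $u=\chi(g-\ell)$. Thus $x$ is a zero of $g-\ell$, and $\nabla u(x)=\chi(x)\nabla(g-\ell)(x)\neq0$.

\textbf{Case 2: $x\notin G$.} Since $P\cup Q$ is closed, it contains a point $c$ with $|x-c|\leq\eps$. If $c\in P$, then
\[
0=f(x)\geq\eps^2-|x-c|^2\geq0.
\]
So $|x-c|=\eps$, and the paraboloid $\eps^2-|\cdot-c|^2$ touches $f$ from below at $x$. Hence $\nabla u(x)=\nabla f(x)=2(c-x)\neq0$. If $c\in Q$, then in the same way $|x-c|=\eps$ and $|\cdot-c|^2-\eps^2$ touches $f$ from above at $x$, so $\nabla u(x)=2(x-c)\neq0$.

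Finally, if $A$ is the solution from Theorem~\ref{thm:existence}, then $E$ is a solution by Lemma~\ref{lem:compare}.
\end{proof}

The following example shows that the conclusion cannot be improved to $C^2$.

\begin{example}
Let $d\geq2$, let $S$ be a closed segment of positive length, and let $T:=\{x:\dist(x,S)\geq2\eps\}$. Choose $\mu$ so that $\mu_1$ has support $S$ and $\mu_0$ has support $T$. Then $R(S^\eps)=0$. For any solution $A$, the open sets $A^\eps$ and $(A^c)^\eps$ must therefore miss $T$ and $S$, respectively. This forces
\[
S^\eps\subset A\subset(T^\eps)^c=\overline{S^\eps}.
\]
So $\partial A$ is a cylinder closed by two hemispheres, and one of its principal curvatures jumps from $0$ to $1/\eps$.
\end{example}

\section{Other Adversarial Models}\label{sec:other}

\subsection{Other Norms}

Equip $\R^d$ with a norm whose open $\eps$-ball is a union of open Euclidean balls of one fixed radius $r>0$. This holds whenever the unit sphere is $C^2$, for instance for $\ell^p$ with $2\leq p<\infty$. Let $A$ be a solution for this norm, and apply the first statement of Theorem~\ref{thm:regular} to $A$ with $r$ in place of $\eps$. The resulting set $E$ contains every Euclidean $r$-ball inside $A$, and hence every $\eps$-ball of the norm inside $A$. The same holds for $E^c$ and $A^c$. By Lemma~\ref{lem:compare}, $E$ is a solution with $C^{1,1}$ boundary.

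Some condition on the norm is needed. For $\ell^\infty$ in the plane, put equal masses at the four points $(\pm\eps,\pm\eps)$, with label $1$ where the signs agree and label $0$ elsewhere. Then $m=0$, and every solution looks like a checkerboard near the origin.

\subsection{Closed Balls}

Let $\X$ be a Polish space and let the adversary use closed balls. The dilation of a Borel set is then a projection of a Borel subset of $\X\times\X$. Such sets are analytic, and hence measurable for the completion of every finite Borel measure \cite[Theorem 21.10]{Kechris}. So \eqref{eq:risk} still defines $R$ on Borel sets, and the proofs of Lemma~\ref{lem:risk} and Theorem~\ref{thm:existence} apply unchanged. This gives a Borel solution as in the binary case of \cite{GJK}, without assuming that bounded sets are precompact.

\section{Conclusions}\label{sec:conclusions}

Existence for \eqref{eq:problem} follows from submodularity and Fatou's lemma, and $C^{1,1}$ regularity from a convex envelope and a dimension count. Two limitations remain. As in \cite{BGM}, the regularity is local: our proof gives no curvature bound in terms of $\eps$ and $d$ alone. Moreover, both arguments use that there are only two labels.

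\appendix

\section{Technical Definitions and Standard Facts}

\begin{definition}\label{def:C11}
For an open set $G\subset\R^d$, the space $C^{1,1}_{\mathrm{loc}}(G)$ consists of the $C^1$ functions with locally Lipschitz gradient. An open set $E\subset\R^d$ has \emph{$C^{1,1}$ boundary} if near each point of $\partial E$ it coincides, after a rotation, with the subgraph of such a function of $d-1$ variables.
\end{definition}

\begin{lemma}\label{lem:facts}
Let $G\subset\R^d$ be open.
\begin{enumerate}
\item If $f:\R^d\to\R$ is locally Lipschitz and $|f(x+z)+f(x-z)-2f(x)|\leq C|z|^2$ for all $x,z$, then $f$ is $C^1$ and $\nabla f$ is $C$-Lipschitz.
\item A locally Lipschitz map $G\to\R^{d+1}$ has an image of Lebesgue measure zero.
\item Some $\chi\in C^\infty(\R^d)$ is positive on $G$ and zero elsewhere.
\item If $u\in C^{1,1}_{\mathrm{loc}}(\R^d)$ has no degenerate zero, then $\{u>0\}$ has $C^{1,1}$ boundary.
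\end{enumerate}
\end{lemma}

\begin{proof}
(1) Mollifications of $f$ satisfy the same inequality, so their Hessians have operator norm at most $C$. Their gradients are thus $C$-Lipschitz and locally uniformly bounded, and the Arzel\`a--Ascoli theorem applies.

(2) The set $G$ is a countable union of closed cubes. The image of each cube is covered by $n^d$ balls of radius $O(1/n)$, whose total volume is $O(1/n)$.

(3) For $G\neq\emptyset$, write $G$ as the union of a sequence of open balls. Take smooth $\chi_k\geq0$ that is positive exactly on the $k$th ball, and put $\chi=\sum_k2^{-k}\chi_k/\|\chi_k\|_{C^k}$.

(4) Near a zero of $u$, rotate so that $\partial_du<0$. By the implicit function theorem, $\{u>0\}$ is locally $\{x_d<\psi(x')\}$ with $\psi\in C^1$. The gradient $\nabla\psi(x')=-(\nabla'u/\partial_du)(x',\psi(x'))$ is locally Lipschitz.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} P.~Awasthi, N.~S.~Frank and M.~Mohri, \emph{On the existence of the adversarial Bayes classifier (extended version)}, arXiv:2112.01694.

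\bibitem{ALM} D.~Azagra, E.~Le Gruyer and C.~Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of $1$-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274 (2018).

\bibitem{Bernard} P.~Bernard, \emph{Lasry--Lions regularization and a lemma of Ilmanen}, Rend. Semin. Mat. Univ. Padova 124 (2010).

\bibitem{BGM} L.~Bungert, N.~Garc\'ia Trillos and R.~Murray, \emph{The geometry of adversarial training in binary classification}, Inf. Inference 12 (2023). Numbering refers to arXiv:2111.13613.

\bibitem{BLS} L.~Bungert, T.~Laux and K.~Stinson, \emph{A mean curvature flow arising in adversarial training}, arXiv:2404.14402.

\bibitem{Cardaliaguet} P.~Cardaliaguet, \emph{Front propagation problems with nonlocal terms II}, J. Math. Anal. Appl. 260 (2001), 572--601.

\bibitem{FZ} A.~Fathi and M.~Zavidovique, \emph{Ilmanen's lemma on insertion of $C^{1,1}$ functions}, Rend. Semin. Mat. Univ. Padova 124 (2010), 203--219; arXiv:1007.3463.

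\bibitem{FNW} N.~S.~Frank and J.~Niles-Weed, \emph{Existence and minimax theorems for adversarial surrogate risks in binary classification}, J. Mach. Learn. Res. 25 (2024).

\bibitem{GJK} N.~Garc\'ia Trillos, M.~Jacobs and J.~Kim, \emph{On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075.

\bibitem{HW} O.~Hershkovits and B.~White, \emph{Avoidance for set-theoretic solutions of mean-curvature-type flows}, arXiv:1809.03026.

\bibitem{HS} P.~J.~Huber and V.~Strassen, \emph{Minimax tests and the Neyman--Pearson lemma for capacities}, Ann. Statist. 1 (1973), 251--263.

\bibitem{Ilmanen} T.~Ilmanen, \emph{The level-set flow on a manifold}, Proc. Sympos. Pure Math. 54, Part 1, Amer. Math. Soc., 1993, 193--204.

\bibitem{Kechris} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KK} B.~Kirchheim and J.~Kristensen, \emph{Differentiability of convex envelopes}, C. R. Acad. Sci. Paris S\'er. I Math. 333 (2001), 725--728.

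\bibitem{LP} M.~Lewicka and Y.~Peres, \emph{Which domains have two-sided supporting unit spheres at every boundary point?}, Expo. Math. 38 (2020).

\bibitem{Madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR, 2018.

\bibitem{MMS} R.~Morris, R.~Murray and K.~Stinson, \emph{On the tradeoff between robustness and geometric accuracy in adversarial training}, arXiv:2610.22955.

\bibitem{PJ} M.~S.~Pydi and V.~Jog, \emph{The many faces of adversarial risk}, NeurIPS, 2021; arXiv:2201.08956.

\end{thebibliography}

\end{document}
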